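# The price of deniability in recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender learns item features from the way ratings vary together, so users might help it while revealing nothing about any one rating. We determine how much such users can help. Consider a rank $d$ model with $m$ items in random position, and let a message leak on average $\iota$ nats about each rating. We show that the best message retains a fraction of order

$$\frac1d+\sqrt{\iota+\frac dm}$$

of the Fisher information about the item features. The upper and lower bounds match up to constants. With no leakage at all, one public user is therefore worth about $\min\{\sqrt{m/d},\,d\}$ private users, and the price stops growing at $m\approx d^3$. The optimal mechanism mixes a faint, randomly signed report of the user's taste with decoy reports that exactly cancel its effect on every single rating.

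## 1 Introduction

In a low rank recommender, the server needs to learn only the item features, since users can fit their own features locally. Xin and Jaakkola ([14]) built a two-tiered system on this observation. Public users supply an initial model. Private users then refine it by releasing second order information while keeping "first order deniability". One of their mechanisms sends the signs of the centered ratings, multiplied by a common random sign.

Their definition asks that each coordinate of the message have a fixed distribution. The server, however, reads all the coordinates together. If ratings take $K$ values and $\xi$ is uniform modulo $K$, then $(r_1+\xi,\dots,r_{m-1}+\xi,\xi)$ has uniform coordinates and discloses all ratings but one. This leaves a basic question. If the whole message must leave the server's belief about each rating unchanged, how much can it still say about the item features? Low rank makes the question delicate, because information about a user's taste bears on all of their ratings at once.

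Independence from each coordinate of the data was studied by Rassouli, Rosas and Gündüz as perfect sample privacy ([11]). They maximize the mutual information with a latent variable through a linear program over distributions of entire data vectors, and they obtain limits for many noisy observations of a fixed latent variable. We use the same constraint. Our target is a population parameter whose dimension grows with both the rank and the number of items, and we know of no earlier rate for this problem.

Other privacy notions lead to different problems. Local differential privacy protects the entire rating vector, at a high statistical cost ([3, 4]). Its coordinate-wise variants have been analyzed for tasks such as mean and covariance estimation ([1, 2]). Ioannidis et al. ([9]) perfectly hide one user attribute while the server estimates that user's profile.

We find the optimal trade-off for every rank, every catalogue size above a constant multiple of the rank, and every level of leakage. The random sign of [14] reappears in the optimal mechanism, where it is responsible for the square root in the rate.

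## 2 Problem formulation and summary of results

**Rating model** A user has features $u\sim N(0,I_d)$, with $d\ge2$. The item features $v_1,\dots,v_m$ are unit vectors and form the rows of $V$. Put $x_j=\langle v_j,u\rangle$. Given $u$, the ratings $r_j$ are independent with law $p(\cdot|x_j)$ on a set $S\subset\mathbb R$ of size $K$. Throughout, $Z\sim N(0,1)$, so each rating has marginal law $\bar p(s)=\mathrm E\,p(s|Z)$. We assume:

- **(A1)** $p(s|x)\ge p_0>0$, and $p(s|\cdot)$ has two bounded continuous derivatives.
- **(A2)** The mean rating $h(x)=\sum_s s\,p(s|x)$ satisfies $h'>0$.
- **(A3)** $\mathrm E[(Z^2-1)\,p(s_0|Z)]\ne0$ for some $s_0\in S$.

For example, add Gaussian noise to $x_j$, quantize to $K$ levels, and replace the result by a uniform level with a small probability. Then (A3) holds whenever some quantization threshold is nonzero, hence always when $K\ge3$.

**Information and leakage** The parameter $V$ has $D=m(d-1)$ degrees of freedom. Let $P_j$ be the projection onto $v_j^\perp$, let $\ell(s|x)=\partial_x\log p(s|x)$, and let $L=\sup|\ell|$. The scores of $(u,r)$ and of $r$ are the $D$-dimensional vectors

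$$\psi=\big(\ell(r_j|x_j)\,P_ju\big)_{j\le m},\qquad \Psi=\mathrm E[\psi\mid r].$$

A mechanism $\mathcal M$ is a random map from $r$ to a message $W$. It may depend on the published model $V$, and it is held fixed as the true features vary around $V$. The Fisher information in the message is

$$J(\mathcal M)=\mathrm{Cov}\big(\mathrm E[\Psi\mid W]\big).$$

**Definition 2.1.** *The leakage of $\mathcal M$ is $\frac1m\sum_j I(r_j;W)$, where $I$ is mutual information. The mechanism is deniable if its leakage is zero, that is, if $W$ is independent of each $r_j$.*

A rating vector drawn from the server's posterior after a deniable message is element-wise private in the sense of [14].

We take the $v_j$ independent and uniform on the sphere, and fix $\delta\in(0,1)$. Positive constants $c,C$ depend only on $p$ and $\delta$ and may change from line to line.

**Theorem 2.2.** *Assume (A1)–(A3) and $m\ge Cd$. With probability at least $1-\delta$ over $V$, the following hold for every $\iota\in[0,1]$, where*

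$$\eta=\frac1d+\sqrt{\iota+\frac dm}.$$

*(a) Every mechanism with leakage at most $\iota$ has $\operatorname{tr}J(\mathcal M)\le C\eta D$.*

*(b) There is a mechanism with $I(r_j;W)\le\iota$ for every $j$ such that at least $(1-\delta)D$ eigenvalues of $J(\mathcal M)$ are at least $c\eta$.*

Some eigenvalues must be excepted in (b), because a common rotation of the item features is unidentifiable even from public users. Assumption (A3) cannot simply be dropped. If $S=\{\pm1\}$ and $p(1|x)=p(-1|-x)$, then $r$ times a random sign is both deniable and a sufficient statistic.

**Summary of contributions** A public user supplies information of order one per parameter, so $\eta$ is the relative value of a private user.

**1)** Exact deniability multiplies the required number of users by a factor of order $\min\{\sqrt{m/d},d\}$. In comparison, $\alpha$-local differential privacy with $\alpha\le1$ costs a factor of at least $c\,md/\alpha^2$. See section 3.1.

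**2)** The obstruction is that a message with small leakage cannot locate the axis of $u$, although it may carry a great deal of information about $r$. This gives part (a). See section 3.2.

**3)** A leakage of $\iota$ buys efficiency of order $\sqrt\iota$, whereas occasionally disclosing the whole vector buys only order $\iota$. Moreover, a leakage of order $d/m$ can be cancelled exactly. This gives part (b). See section 4.

## 3 Analysis

Write $\gamma=\sqrt{d/m}$. We call $V$ *typical* if it satisfies the four bounds of Lemma A.1, which hold with probability at least $1-\delta$. From now on $V$ is fixed and typical. Proofs not given here are in the supplementary material.

### 3.1 Information from a public user

Let $\kappa(x)=\sum_s p(s|x)\ell(s|x)^2$, which is positive by (A2), and let $\bar\kappa=\mathrm E\,\kappa(Z)$. The blocks of $\psi$ are independent and centered given $u$, and $P_ju$ is independent of $x_j$. Hence $\mathrm{Cov}(\psi)=\bar\kappa I$. Little of this information is lost by not observing $u$.

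**Lemma 3.1.** *For every $\zeta>0$ there is $C_\zeta$, depending only on $\zeta,p,\delta$, such that $\mathrm E\|\psi-\Psi\|^2\le\zeta m+C_\zeta d^2$.*

The information from a public user is $J_{\rm pub}=\bar\kappa I-\mathrm{Cov}(\psi-\Psi)$. Thus $J_{\rm pub}\preceq\bar\kappa I$, and $\operatorname{tr}J_{\rm pub}\ge\bar\kappa D/2$ when $m\ge Cd$.

By [4, Proposition 2], if the score covariance is at most $\bar\kappa I$, then every $\alpha$-locally private mechanism has $\operatorname{tr}J\le\bar\kappa(e^\alpha-1)^2$. This gives the comparison stated above.

### 3.2 Limits on private users

Deniability fixes the posterior mean of every sum of functions of single ratings. Under (A3), one such sum detects $\langle u,w\rangle^2$, uniformly over directions $w$. The server therefore cannot find a direction in which $u$ is large.

**Lemma 3.2.** *If $\mathcal M$ has leakage at most $\iota$, then every unit vector $w$ computed from $W$ satisfies $\mathrm E\langle u,w\rangle^2\le Cd\eta$.*

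In particular, when $d$ and $m/d$ are large, any message that reveals $u$ up to sign has leakage bounded away from zero.

Theorem 2.2(a) follows quickly. Since $W$ depends on $u$ only through $r$, we have $\mathrm E[\Psi|W]=\mathrm E[\psi|W]$. By Cauchy–Schwarz,

$$\|\mathrm E[\psi_j|W]\|^2\le L^2\,\big\|\mathrm E[uu^T|W]\big\|_{op}.$$

Apply Lemma 3.2 to a top eigenvector of $\mathrm E[uu^T|W]$ and sum over $j$. This gives $\operatorname{tr}J\le Cmd\eta\le 2C\eta D$.

## 4 Optimal mechanisms for private users

We specify a mechanism through a joint law of $(u,r,W)$ in which $(u,r)$ follows the rating model. The user draws $W$ from its conditional law given $r$. Leakage and Fisher information depend only on the law of $(r,W)$, so $u$ is an auxiliary variable in this section.

There are two modes. Each produces a standard Gaussian vector $(\theta,\theta_0)\in\mathbb R^d\times\mathbb R$ and bits $b\in\{\pm1\}^m$. Put $y_j=\langle v_j,\theta\rangle$. Choose $R_0\ge2$, depending only on $K$, such that

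$$8\sqrt{Kd^3}\;\Pr(\|\theta\|>R_0\sqrt d)\le1\quad\text{for all }d. \tag{1}$$

The message is $W=(\theta,b)$ on the event $G=\{\|\theta\|\le R_0\sqrt d,\ \theta_0\le0\}$, and a blank symbol otherwise.

**Honest mode.** Fix $\rho\ge0$ with $\rho^2\le1/2$. Draw a uniform sign $\sigma$, a vector $u'\sim N(0,I_d)$ and $\theta_0$, independently of each other and of $(u,r)$. Set

$$\theta=\sigma\rho\,u+\sqrt{1-\rho^2}\,u'.$$

For each item define

$$n_j=\frac{P_j\theta}{\|P_j\theta\|},\qquad z_j=\langle n_j,u\rangle,\qquad a_j=\tfrac12\big(\operatorname{sign}z_j-\mathrm E[\operatorname{sign}z_j\mid\theta,x_j]\big).$$

Given all these variables, draw the bits independently with means $a_j\,\ell(r_j|x_j)/L$. Roughly, $b_j$ reports whether the surprise in rating $j$ has the same sign as the user's taste along $n_j$.

**Lemma 4.1.** *In honest mode, for each $j$, the vector $b$ is uniform and independent of $(\theta,\theta_0,r_j)$, and*

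$$\Pr(r_j=s\mid\theta,\theta_0,b)=\bar p(s)+\Delta_s(y_j).$$

*The functions $\Delta_s$ satisfy $\sum_s\Delta_s=0$, $|\Delta_s|\le1$, $\mathrm E\Delta_s(Z)=0$ and*

$$|\Delta_s'(y)|\le C\rho\min(\rho|y|,1). \tag{2}$$

*Consequently $I(r_j;W)\le C\rho^4$.*

The sign $\sigma$ removes the term of order $\rho$ from $\Delta_s$. At $\rho=0$, honest mode is already deniable.

**Decoy mode.** To keep exact deniability with $\rho>0$, we add a mode in which $\theta$ moves the server's beliefs in the opposite direction. Here $\theta$ is independent of the user's taste and is coupled to the noise in the ratings. The difficulty is that $\theta$ must bias all $m$ ratings by prescribed amounts, while the ratings remain exactly independent given $u$. The following coupling makes this possible.

**Lemma 4.2.** *Let $X$ be a standard Gaussian vector in $\mathbb R^k$. Let $f:\mathbb R^k\to[-\frac12,\frac12]^N$ be $\frac12$-Lipschitz for the Euclidean norms, with $\mathrm Ef(X)=0$. Then $X$ can be coupled with a uniform vector $\varepsilon\in\{\pm1\}^N$ so that $\mathrm E[\varepsilon|X]=f(X)$.*

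This is a comparison in convex order. With a smaller constant, it can be deduced from the general theorem of Bednorz and Martynek ([6, Theorem 2.3]); see [12] for the Gaussian analogue. We give a short direct construction. It combines the Itô representation of Lipschitz images, as used in [8, Lemma 2.3], with a change of variables in the spirit of Bass's embedding ([5]).

Let $F(\theta)=(\Delta_s(\langle v_j,\theta\rangle))_{j,s}\in\mathbb R^{mK}$, and let $\Pi$ be the projection onto the ball of radius $R_0\sqrt d$. Let $\chi(t)$ be the multiple of $\min(t_+,1)$ for which $\mathrm E\chi(Z)=1$. Define

$$f(\theta,\theta_0)=-\tfrac14\big(F(\Pi\theta)-\chi(\theta_0)\,\mu\big),\qquad \mu=\mathrm EF(\Pi\theta). \tag{3}$$

The second term centers $f$ and vanishes on $G$. In decoy mode, couple $(\theta,\theta_0)$ with signs $(\varepsilon_{js})$ by Lemma 4.2. Draw $u$ and uniform bits $b$ independently of these and of each other. Then draw the ratings independently with probabilities

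$$p(s|x_j)+\frac{p_0}2\Big(\varepsilon_{js}-\frac1K\sum_{s'}\varepsilon_{js'}\Big). \tag{4}$$

**Theorem 4.3.** *Suppose $m\le d^3$ and $\rho^2=c\gamma$ for a sufficiently small constant $c$. Then (3) satisfies the hypotheses of Lemma 4.2, and $(u,r)$ follows the rating model in decoy mode. The mechanism that secretly uses honest mode with probability $p_0/(8+p_0)$, and decoy mode otherwise, is deniable.*

**Information retained.** The server correlates each bit $b_j$ with the direction $n_j$. Decoy bits contribute zero on average, so they cost only a constant factor.

**Lemma 4.4.** *For honest mode, and for the mechanism of Theorem 4.3, all but at most*

$$\frac{C\,\mathrm E\|\psi-\Psi\|^2}{1/d+\rho^2}$$

*eigenvalues of $J(\mathcal M)$ are at least $c(1/d+\rho^2)$.*

We can now prove Theorem 2.2(b). By Lemma 4.1, honest mode with $\rho^2=c\sqrt\iota$ meets the leakage constraint. If $m\le d^3$, so does the mechanism of Theorem 4.3, and we take whichever has the larger $\rho$. If $m>d^3$, then $\gamma<1/d$. In both cases $1/d+\rho^2\ge c\eta$.

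Since $\eta\ge\max(1/d,\gamma)$, Lemmas 3.1 and 4.4 bound the number of exceptional eigenvalues by

$$C(\zeta m+C_\zeta d^2)/\eta\le C(\zeta+C_\zeta\gamma)\,md.$$

Choose $\zeta$ small and then $m/d$ large. The bound is then at most $\delta D$, which completes the proof.

## 5 Conclusion

Users can hide every individual rating exactly and still teach the server its item features. The cost in Fisher information is of order $\sqrt{m/d}$ up to $m\approx d^3$, and of order $d$ for all larger catalogues.

The result is local and assumes complete rating vectors. Deniability refers to an observer who holds the published model and has no side information about the user. If users actually follow $V'$, a mechanism that is deniable for $V$ has $I(r_j;W)\le C\|V-V'\|_F^2$. Indeed, $(r_j,W)$ has a product law under $V$, so this leakage is at most the Kullback–Leibler divergence between the two rating models. Public users thus serve to calibrate the guarantee for everyone else.

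Honest mode needs only a posterior sample of $u$. We have not shown that decoy mode can be sampled efficiently given $r$, and it would be interesting to attain the term $\sqrt{d/m}$ in polynomial time.

## Supplementary Material

Below, $v$ is uniform on the unit sphere and $w$ ranges over unit vectors. Note that $\mathrm E(d\langle v,w\rangle^2)^2\le3$. Besides symmetrization and Gaussian concentration, we use three published facts.

- **Covariance estimation** ([13, Theorem 4.7.1]). For $m\ge d$, $\mathrm E\|\frac dmV^TV-I\|_{op}\le C\gamma$.
- **Contraction** ([10, Theorem 4.12]). Let $\varphi_j$ be 1-Lipschitz functions vanishing at $0$, let $\varepsilon_j$ be independent uniform signs, and let $\mathcal T\subset\mathbb R^m$ be bounded. Then $\mathrm E\sup_{t\in \mathcal T}|\sum_j\varepsilon_j\varphi_j(t_j)|\le2\,\mathrm E\sup_{t\in \mathcal T}|\sum_j\varepsilon_jt_j|$.
- **Projections of the sphere** ([7]). For $d\ge6$, any two coordinates of $\sqrt d\,v$ are jointly within $10/(d-5)$ of $N(0,I_2)$ in total variation.

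Put $q(x)=p(s_0|x)-\bar p(s_0)$ and $\phi(x)=\frac12(q(x)+q(-x))$. Let $\xi_j=\mathbf 1\{r_j=s_0\}-\bar p(s_0)$, and define

$$Y(w)=\frac1m\sum_j\xi_j\,\phi(\sqrt d\langle v_j,w\rangle),\qquad \bar Y(u,w)=\mathrm E_v\big[q(\langle v,u\rangle)\,\phi(\sqrt d\langle v,w\rangle)\big],$$

$$\Gamma(u)=d\,\mathrm E_v[h(\langle v,u\rangle)v],\qquad \hat\Gamma=\frac dm\sum_jr_jv_j,$$

$$t_j(w)=d\langle v_j,w\rangle^2,\qquad g(t)=t\min(\gamma t,1).$$

**Lemma A.1.** *For $m\ge d$, with probability at least $1-\delta$ over $V$:*

- *(V1)* $\|V\|_{op}^2\le Cm/d$;
- *(V2)* $\sup_w\frac1m\sum_jg(t_j(w))\le C\gamma$;
- *(V3)* $\mathrm E[\|\hat\Gamma-\Gamma(u)\|^2\mid V]\le Cd^2/m$;
- *(V4)* $\mathrm E[\sup_w|Y(w)-\bar Y(u,w)|\mid V]\le C\gamma$.

*Proof.* By Markov's inequality, it suffices to prove each bound in expectation over $V$. Covariance estimation gives (V1).

For (V2), $\mathrm Eg(t_j(w))\le3\gamma$, and $g$ is 2-Lipschitz on $[0,\infty)$. Symmetrization and contraction bound the expected supremum by

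$$3\gamma+8\,\mathrm E\Big\|\frac dm\sum_j\varepsilon_jv_jv_j^T\Big\|_{op}.$$

Centering the summands and desymmetrizing bounds the last expectation by $m^{-1/2}+2\,\mathrm E\|\frac dmV^TV-I\|_{op}\le C\gamma$.

Given $u$, the pairs $(v_j,r_j)$ are i.i.d. The vectors $d\,r_jv_j$ have mean $\Gamma(u)$ and norm at most $Cd$, which gives (V3).

Likewise, $Y(w)$ has conditional mean $\bar Y(u,w)$. Since $|\xi_j|\le1$ and $\phi$ is bounded and Lipschitz, symmetrization and contraction bound the expectation in (V4) by

$$Cm^{-1/2}+C\,\mathrm E\Big\|\frac{\sqrt d}m\sum_j\varepsilon_jv_j\Big\|\le C\gamma.\qquad\square$$

**Proof of Lemma 3.1.** Fix $R\ge2$ and let $\mathcal B$ be the ball of radius $R\sqrt d$. For $u\in\mathcal B$, Chebyshev's inequality gives $\Pr_v(|\langle v,u\rangle|>4R)\le1/16$. By Cauchy–Schwarz, this event contributes at most $\sqrt3/4<1/2$ to $\mathrm E_v[d\langle v,w\rangle^2]=1$. Hence, on $\mathcal B$,

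$$\nabla\Gamma(u)=d\,\mathrm E_v[h'(\langle v,u\rangle)vv^T]\succeq c_RI,\qquad c_R=\tfrac12\min_{|x|\le4R}h'(x)>0.$$

It follows that $\|\Gamma(u_1)-\Gamma(u_2)\|\ge c_R\|u_1-u_2\|$ on $\mathcal B$.

Let $\hat u=\hat u(r)$ minimize $\|\Gamma(\cdot)-\hat\Gamma\|$ over $\mathcal B$. If $u\in\mathcal B$, then $\|\hat u-u\|\le2\|\hat\Gamma-\Gamma(u)\|/c_R$. Otherwise $\|\hat u-u\|\le2\|u\|$. By (V3) and the bound $\Pr(u\notin\mathcal B)\le e^{-(R-1)^2d/2}$,

$$\mathrm E\|\hat u-u\|^2\le\frac{Cd^2}{c_R^2m}+Ce^{-cR^2}.$$

Let $\hat\psi$ be $\psi$ with $u$ replaced by $\hat u$. It is a function of $r$. By (A1), $\ell$ is bounded and Lipschitz in $x$, so

$$\|\psi_j-\hat\psi_j\|\le L\|u-\hat u\|+CR\sqrt d\,|\langle v_j,u-\hat u\rangle|.$$

Since $\Psi$ is the best mean square predictor of $\psi$ from $r$, (V1) gives

$$\mathrm E\|\psi-\Psi\|^2\le \mathrm E\|\psi-\hat\psi\|^2\le CR^2m\,\mathrm E\|u-\hat u\|^2\le CR^2c_R^{-2}d^2+CR^2e^{-cR^2}m.$$

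Take $R$ large enough that the coefficient of $m$ is at most $\zeta$. $\square$

**Proof of Lemma 3.2.** For $d<6$ the claim follows from $\mathrm E\|u\|^2=d$, so assume $d\ge6$. Put $\tau=\|u\|/\sqrt d$ and $\omega=\langle u,w\rangle/\|u\|$. Projecting $\sqrt d\,v$ onto a plane containing $u$ and $w$ gives

$$\big|\bar Y(u,w)-\mathrm E[q(\tau Z)\phi(Z')]\big|\le C/d,$$

where $Z,Z'$ are standard Gaussians with correlation $\omega$.

Let $q_n(\tau)$ and $\phi_n$ be the coefficients of $q(\tau\,\cdot)$ and $\phi$ in the orthonormal Hermite basis. Then $\phi_n=0$ unless $n\ge2$ is even, and for those $n$ we have $q_n(1)=\phi_n$. Also $\phi_2\ne0$ by (A3). Since $q$ is Lipschitz,

$$\mathrm E[q(\tau Z)\phi(Z')]=\sum_nq_n(\tau)\phi_n\omega^n\ge\phi_2^2\omega^2-\omega^2\|q(\tau\,\cdot)-q\|_2\|\phi\|_2\ge(\phi_2^2-C|\tau-1|)\,\omega^2,$$

where the norms are in Gaussian $L^2$.

Let $\mathcal A=\{|\tau-1|\le c_1\}$ for a small constant $c_1$. On $\mathcal A$ we obtain, for every $w$,

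$$\langle u,w\rangle^2\le Cd\,\bar Y(u,w)+C'.$$

We always have $|\bar Y|\le1$. Moreover, $\Pr(\mathcal A^c)\le2e^{-cd}$ and $\mathrm E[\|u\|^2\mathbf 1_{\mathcal A^c}]\le C$. Substituting $w=w(W)$ and using (V4),

$$\mathrm E\langle u,w\rangle^2\le Cd\big(|\mathrm EY(w)|+\gamma\big)+C.$$

Finally, $w$ is a function of $W$ and $|\phi|\le1$. Pinsker's and Jensen's inequalities give

$$|\mathrm EY(w)|\le\frac1m\sum_j\mathrm E\big|\mathrm E[\xi_j|W]\big|\le\frac1m\sum_j\sqrt{I(r_j;W)/2}\le\sqrt{\iota/2}.\qquad\square$$

**Proof of Lemma 4.1.** Given $(u,\theta,\theta_0)$, the pairs $(r_k,b_k)$ are independent. Each $b_k$ is fair, because $\sum_sp(s|x)\ell(s|x)=0$. So $(b_k)_{k\ne j}$ is uniform and independent of $(u,\theta,\theta_0,r_j,b_j)$.

Given $x_j$, the rating $r_j$ is independent of $(u,\theta,\theta_0)$. Thus $\mathrm E[a_j\mid\theta,\theta_0,x_j,r_j]=0$, and $b_j$ is fair given $(\theta,\theta_0,r_j)$. This proves the independence claim.

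The sign $\sigma$ is independent of $\theta$, and

$$u\mid\theta,\sigma\ \sim\ N\big(\sigma\rho\theta,(1-\rho^2)I\big). \tag{5}$$

With $\tilde p_s(t)=\mathrm E\,p(s|t+\sqrt{1-\rho^2}Z)$, the posterior formula therefore holds for

$$\Delta_s(y)=\tfrac12\big(\tilde p_s(\rho y)+\tilde p_s(-\rho y)\big)-\bar p(s).$$

The first three properties hold because $\Delta$ is a posterior minus its prior and $y_j\sim N(0,1)$. Next, $\Delta_s'(y)=\frac\rho2(\tilde p_s'(\rho y)-\tilde p_s'(-\rho y))$. Both $\tilde p_s'$ and $\tilde p_s''$ are bounded by (A1), which gives (2).

Bounding relative entropy by $\chi^2$ divergence and applying the Gaussian Poincaré inequality,

$$I(r_j;W)\le p_0^{-1}\sum_s\mathrm E\Delta_s(Z)^2\le p_0^{-1}\sum_s\mathrm E\Delta_s'(Z)^2\le C\rho^4.\qquad\square$$

**Proof of Lemma 4.2.** Let $X=B_1$ for a Brownian motion $B$ in $\mathbb R^k$, and put $M_t=\mathrm E[f(B_1)\mid B_t]$. Then $M_0=0$ and $dM_t=Q_t\,dB_t$. Here $Q_t$ is the Jacobian of a Gaussian smoothing of $f$, so $\|Q_t\|_{op}\le\frac12$.

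Let $\Phi$ be the standard normal distribution function and $Q_i$ the $i$th row of $Q$. Define the processes

$$U_i=\Phi^{-1}\Big(\frac{1+M_i}2\Big),\qquad A_i=\frac{Q_i}{2\Phi'(U_i)},\qquad e_i(t)=\exp\Big(-\frac12\int_0^t\|A_i\|^2\Big).$$

Since $|M_i|\le\frac12$, we have $\Phi'(U_i)>\frac14$. Itô's formula gives $dU_i=A_i\,dB+\frac12U_i\|A_i\|^2dt$, and therefore $d(e_iU_i)=e_iA_i\,dB$.

Let $H_t$ be the matrix with rows $H_i=e_iA_i$. It is $Q_t$ with each row multiplied by a number in $[0,2]$, so $\|H_t\|_{op}\le1$. Also

$$\int_0^1H_i\,dB=e_i(1)U_i(1),\qquad\int_0^1\|H_i\|^2dt=1-e_i(1)^2.$$

Take an independent Brownian motion $B'$ in $\mathbb R^N$, and set

$$\tilde B_t=\int_0^tH\,dB+\int_0^t(I-HH^T)^{1/2}dB'.$$

By Lévy's characterization, $\tilde B$ is a standard Brownian motion. Hence $\varepsilon=\operatorname{sign}\tilde B_1$ is uniform on $\{\pm1\}^N$.

Given the path of $B$, the $i$th coordinate of $\tilde B_1$ is Gaussian with mean $e_i(1)U_i(1)$ and variance $e_i(1)^2$. Thus

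$$\mathrm E[\varepsilon_i\mid B]=2\Phi(U_i(1))-1=f_i(X).\qquad\square$$

**Proof of Theorem 4.3.** We first check the hypotheses of Lemma 4.2. For $a,t\ge0$,

$$\min(\gamma a,1)\,t\le g(\max(a,t))\le g(a)+g(t).$$

If $0<\|\theta\|\le R_0\sqrt d$, then $g(y_j^2)\le R_0^4\,g(t_j(\theta/\|\theta\|))$. Using (2), $\rho^2\le\gamma$ and (V2), we get for every unit $w$

$$\|\nabla F(\theta)w\|^2\le\frac{C\rho^2}d\sum_j\min(\gamma y_j^2,1)\,t_j(w)\le C\rho^2\,\frac md\,\gamma=\frac{C\rho^2}\gamma.$$

For $\rho^2=c\gamma$ with $c$ small, $F$ is therefore 1-Lipschitz on the ball. So $F\circ\Pi$ is 1-Lipschitz on $\mathbb R^d$.

Since $\mathrm EF(\theta)=0$, we have $\mu=\mathrm E[F(\Pi\theta)-F(\theta)]$. By (1) and $m\le d^3$,

$$\|\mu\|\le2\sqrt{mK}\,\Pr(\|\theta\|>R_0\sqrt d)\le\tfrac14.$$

As $\mathrm E\min(Z_+,1)>\frac14$, the function $\chi$ is bounded by 4 and is 4-Lipschitz. Each of the two terms inside the parentheses in (3) is thus 1-Lipschitz with coordinates in $[-1,1]$. Finally, $\mathrm Ef=0$ by construction, so Lemma 4.2 applies.

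The numbers in (4) are nonnegative by (A1) and sum to one. The blocks $(\varepsilon_{js})_{s\in S}$ are centered, independent across $j$, and independent of $u$. Averaging over them gives $\Pr(r\mid u)=\prod_jp(r_j|x_j)$, as required.

On $G$ we have $f_{js}=-\Delta_s(y_j)/4$, and these values sum to zero over $s$. In decoy mode $u$ is independent of $(\theta,\theta_0,b)$, so on $G$

$$\Pr(r_j=s\mid\theta,\theta_0,b)=\bar p(s)-\frac{p_0}8\Delta_s(y_j).$$

The triple $(\theta,\theta_0,b)$ has the same law in both modes, so it is independent of the mode. Let $\lambda=p_0/(8+p_0)$. By Lemma 4.1, the posterior in the mixture is, on $G$,

$$\bar p(s)+\Big(\lambda-(1-\lambda)\frac{p_0}8\Big)\Delta_s(y_j)=\bar p(s).$$

The posteriors average to $\bar p$, so the posterior given the blank message is also $\bar p$. Hence $W$ is independent of $r_j$. $\square$

**Proof of Lemma 4.4.** Define the statistic $T=T(W)$ with blocks $T_j=\sqrt{d-1}\,\mathbf 1_G\,b_jn_j$. The bits are uniform and independent of $(\theta,\theta_0)$, and $n_j$ is uniform on the unit sphere of $v_j^\perp$. So $\mathrm E[TT^T]\preceq I$. By Cauchy–Schwarz, every square integrable scalar $X$ satisfies

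$$\|\mathrm E[TX]\|^2\le\mathrm E\big(\mathrm E[X|W]\big)^2\le\mathrm EX^2. \tag{6}$$

We compute $\mathrm E[T\psi^T]$ under the joint law of section 4. Decoy mode contributes zero, since its bits are independent of everything else. In honest mode the off-diagonal blocks vanish, because given $(u,\theta,\theta_0)$ the bit $b_j$ is fair and independent of $r_k$ for $k\ne j$. The $j$th diagonal block is

$$\frac{\sqrt{d-1}}L\,\mathrm E\big[\mathbf 1_G\,a_j\,\kappa(x_j)\,n_j(P_ju)^T\big].$$

This matrix is invariant under conjugation by the orthogonal maps fixing $v_j$. It therefore equals $\beta P_j/\sqrt{d-1}$, where taking traces gives

$$\beta=\frac1{2L}\,\mathrm E\big[\mathbf 1_G\,\kappa(x_j)\,\mathrm{Cov}(\operatorname{sign}z_j,z_j\mid\theta,x_j)\big].$$

By symmetry $\beta$ does not depend on $j$. We claim that $\beta\ge c(1+\rho\sqrt d)$.

By (5), the law of $z_j$ given $(\theta,x_j)$ is a mixture of $N(\pm\rho\|P_j\theta\|,1-\rho^2)$, with weights proportional to $\exp(\pm\rho x_jy_j/(1-\rho^2))$. When $|x_j|,|y_j|\le1$, both weights are at least a constant, and so are the conditional probabilities of both signs of $z_j$. For any integrable $z$,

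$$\mathrm{Cov}(\operatorname{sign}z,z)\ge\big(1-|\mathrm E\operatorname{sign}z|\big)\,\mathrm E|z|\ge0.$$

The conditional covariance is thus always nonnegative, and it is at least $c(1+\rho\|P_j\theta\|)$ when $|x_j|,|y_j|\le1$.

The vector $P_j\theta$ is standard Gaussian in $v_j^\perp$ and independent of $(x_j,y_j,\theta_0)$. Hence the event

$$|x_j|\le1,\qquad|y_j|\le1,\qquad\theta_0\le0,\qquad d/4\le\|P_j\theta\|^2\le3d$$

has probability at least $c$. It is contained in $G$, and $\kappa(x_j)\ge c$ on it. This proves the claim.

Honest mode has probability at least $p_0/(8+p_0)$. We conclude that $\mathrm E[T\psi^T]=aI$ with $a>0$ and $a^2\ge c(1/d+\rho^2)$.

Write $\mathrm E[T\Psi^T]=aI-\mathcal E$, where $\mathcal E=\mathrm E[T(\psi-\Psi)^T]$. Applying (6) to each column gives $\|\mathcal E\|_F^2\le\mathrm E\|\psi-\Psi\|^2$. At most $4\|\mathcal E\|_F^2/a^2$ singular values of $\mathcal E$ exceed $a/2$. For every $x$ orthogonal to the corresponding right singular vectors, (6) gives

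$$x^TJ(\mathcal M)x\ge\|(aI-\mathcal E)x\|^2\ge\frac{a^2}4\|x\|^2.$$

The lemma follows from the Courant–Fischer theorem. $\square$
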